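# A Brunn–Minkowski Theorem for Large-Scale Mixed-Integer Linear Programs via Entropy-Preserving Rounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a mixed-integer linear program (MILP) with $m$ agents and $y$ coupling constraints, the Shapley–Folkman theorem shows that the right-hand sides that admit a solution form a nearly convex set. We prove that the *number* of solutions is a nearly log-concave function of the right-hand side. It agrees with a log-concave function up to a factor $1-\epsilon$ and a shift of each constraint by $O(D\sqrt{\log(2y/\epsilon)})$, where $D$ bounds the Euclidean influence of one agent. The shift does not depend on the number of agents, their local sets, or how rare the solutions are. More generally, every sum of independent bounded random vectors satisfies Prékopa–Leindler and Brunn–Minkowski inequalities whose corrections do not depend on the number of summands. In the Euclidean norm the correction has the order of the Shapley–Folkman–Starr radius, which is optimal. The proof uses a one-pass distributed algorithm that rounds an average of random solutions without losing entropy. Applications are given to chance constraints and to regularized Lagrangians with integer variables.

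## I. Introduction

Many allocation and assignment problems are MILPs in which agents make local discrete decisions and share a few resources. Decomposition methods rely on the fact that such problems become nearly convex as the number of agents grows. By the Shapley–Folkman theorem [1], a solution of the convexified problem can be replaced by a mixed-integer point whose resource use differs by an amount independent of the number of agents. This fact underlies the constraint tightening of Vujanic et al. [2], the algorithms in [3], and the asynchronous method of Fina and Hale [4], who regularize the relaxed Lagrangian and round its saddle point.

These results transfer one property of convex programs to MILPs: an average of feasible right-hand sides is feasible. Convex programs have a much stronger property. By the Brunn–Minkowski inequality and Prékopa's theorem [5], the volume of the feasible set is log-concave in the right-hand side. This is why chance constraints with log-concave noise are convex, and why value functions stay convex under entropic regularization. For discrete distributions, concavity of this kind is usually taken as an assumption [6].

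In this paper we show that large-scale MILPs have the stronger property as well. Let $N(b)$ count the solutions of $\sum_\ell A_\ell x_\ell\le b$ with $x_\ell$ in a finite set $X_\ell$. Suppose that each set $A_\ell X_\ell$ has Euclidean diameter at most $D$. We prove that every convex combination of right-hand sides satisfies

$$
N\Big(\sum_k\theta_kb_k+\rho\mathbf 1\Big)\ge(1-\epsilon)\prod_kN(b_k)^{\theta_k},\qquad \rho=O\Big(D\sqrt{\log(2y/\epsilon)}\Big). \tag{1}
$$

If each agent changes each constraint by at most one, then $\rho=O(\sqrt{y\log 2y})$ for fixed $\epsilon$. This is of smaller order than the tightening $y$ used in [2], [4] to obtain a single solution.

To prove (1), we draw a random solution for each $b_k$ and let every agent adopt its decision from one of them. Independent choices disturb the constraints by order $\sqrt m$, so the choices must be coordinated. Coordination makes them predictable, which costs entropy. The main observation is that, if the solutions are coupled to agree as often as possible, this cost is quadratic in their disagreement. Mixing the solutions gains entropy at the same order, and the gain covers the cost at every agent.

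The closest earlier inequalities are the discrete Brunn–Minkowski and Prékopa–Leindler theorems of Ollivier and Villani [7], Gozlan et al. [8], Klartag and Lehec [9], and Iglesias et al. [10]. Their midpoints are formed without regard to the coupling constraints. They therefore lead to margins of order $m$, or $\sqrt m$ with random choices. The maximum-entropy bound of Barvinok and Hartigan [11] is log-concave, but it also needs a margin of order $\sqrt m$, as Section IV shows. We are not aware of an earlier version of (1) with a margin independent of $m$.

Discrepancy theory gives margins independent of $m$ for rounding a single fractional point. The basic result is Banaszczyk's theorem [12]. See [13], [14] for subgaussian roundings and [15], [16] for recent work on the Komlós problem. Our theorem extends Banaszczyk-type bounds from points to sets of solutions while keeping their measure.

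Several of our tools are borrowed. Coordinate-by-coordinate coupling is due to Knothe [17] and Marton [18], and its use for entropy on product spaces follows [8]. Balancing by a walk that preserves a Gaussian law is due to Liu, Sah, and Sawhney [19]. Online subgaussian bounds independent of the horizon are due to Kulkarni, Reis, and Rothvoss [20], and the idea of combining three lazy walks into one sign is due to Aden-Ali [21]. Repeated halving goes back to [22]. We prove the balancing statements that we use.

The contributions are as follows.

- We give a rounding algorithm that loses no entropy and whose error is dominated by a Gaussian of scale $33D$ (Algorithm 1 and Theorem 1).
- We prove a Prékopa–Leindler inequality for arbitrary sums of independent bounded vectors, with constants independent of both $m$ and $y$ (Theorem 2).
- We prove a Brunn–Minkowski inequality in every norm, with an enlargement independent of $m$ (Theorem 3).
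- We derive near-convexity of solution counts, chance constraints, and regularized value functions (Corollaries 1 and 2).

Section II states the problem and develops the balancing tools. Section III gives the algorithm and the main theorems. Section IV gives examples, and Section V concludes.

## II. Preliminaries and Problem Statements

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $t_+=\max\{t,0\}$. The symbol $g$ denotes a standard Gaussian vector in $\mathbb R^y$, and $\mathrm{KL}$ denotes relative entropy. Logarithms are natural. *Weights* are finitely many positive numbers $\theta_k$ that sum to one.

**Problem 1** *(Constraint-Coupled MILP).*

$$
\text{minimize }\ \sum_{\ell=1}^m c_\ell^Tx_\ell\quad\text{subject to}\quad Ax:=\sum_{\ell=1}^mA_\ell x_\ell\le b,\quad x\in X:=X_1\times\dots\times X_m,
$$

*where $X_\ell\subseteq\mathbb Z^{p_\ell}\times\mathbb R^{q_\ell}$ and $b\in\mathbb R^y$.*

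**Assumption 1 (Compact Local Sets).** *Each $X_\ell$ is nonempty and compact.*

No other structure of the local sets is used.

**Assumption 2 (Bounded Influence).** *There is $D>0$ such that $\|A_\ell(\xi-\xi')\|\le D$ for all $\ell\in[m]$ and $\xi,\xi'\in X_\ell$.*

This assumption limits what one agent can do. Any number of agents may share a constraint.

Fix arbitrary Borel probability measures $\nu_\ell$ on $X_\ell$, and set $\nu=\nu_1\otimes\dots\otimes\nu_m$. Let $P$ be the law of $Ax$ under $\nu$, and let

$$
F(b)=\nu\{x:Ax\le b\}.
$$

For finite sets and uniform $\nu_\ell$, we have $F(b)=N(b)/|X|$. Continuous variables can be measured by volume. Costs can be included as an extra row of $A$ or as factors $e^{-c_\ell^Tx_\ell}$ in $\nu_\ell$. In general, $P$ can be the law of any sum of independent random vectors whose supports have diameter at most $D$.

**Problem 2** *(Log-Concavity Margin). Given $\epsilon\in(0,1)$, find $\rho$, independent of $m$, the sets $X_\ell$, and $\nu$, such that*

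$$
F\Big(\sum_k\theta_kb_k+\rho\mathbf 1\Big)\ge(1-\epsilon)\prod_kF(b_k)^{\theta_k}
$$

*for all weights $\theta_k$ and all $b_k\in\mathbb R^y$.*

We will use four standard facts.

**Proposition 1.**

*(a) Let $V:X\to(-\infty,\infty]$ be Borel and bounded below, with $\int e^{-V}d\nu>0$. Every probability measure $\mu$ on $X$ satisfies*

$$
-\log\int e^{-V}d\nu\le \mathrm{KL}(\mu\|\nu)+\int V\,d\mu,
$$

*with equality for $\mu\propto e^{-V}\nu$.*

*(b) Let $x=(x_1,\dots,x_m)$ be adapted to a filtration $(\mathcal F_\ell)$, and let $r_\ell$ be the density with respect to $\nu_\ell$ of $x_\ell$ given $\mathcal F_{\ell-1}$. Then*

$$
\mathrm{KL}(\mathrm{law}(x)\|\nu)\le\sum_\ell\mathbb E\int r_\ell\log r_\ell\,d\nu_\ell,
$$

*with equality if each $r_\ell$ depends only on $x_1,\dots,x_{\ell-1}$.*

*(c) If $p_k\ge0$ are numbers and $\bar p=\sum_k\theta_kp_k>0$, then*

$$
\sum_k\theta_kp_k\log p_k\ge\bar p\log\bar p+\frac1{2\bar p}\Big(\sum_k\theta_k|p_k-\bar p|\Big)^2 .
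$$

*(d) If $f$ is $L$-Lipschitz, then $\Pr(f(g)>\mathbb Ef(g)+Lt)\le e^{-t^2/2}$ for $t\ge0$.*

*Proof.* Part (a) is the Gibbs variational principle. Part (b) is the chain rule combined with convexity of relative entropy. Part (c) is Pinsker's inequality for the probability vectors $(\theta_kp_k/\bar p)_k$ and $(\theta_k)_k$. Part (d) is Gaussian concentration. See [23, Chapters 4 and 5]. ∎

We next build the device that coordinates the agents. The first lemma combines three steps that may be zero into one step that never is.

**Lemma 1.** *For $i\in[3]$, let $a_i^+,a_i^-\in[0,\frac13]$ satisfy $a_i^++a_i^-\ge\frac13$. There are jointly distributed $\eta_i\in\{-1,0,1\}$ with $\Pr(\eta_i=\pm1)=a_i^\pm$ such that $\eta_1+\eta_2+\eta_3\in\{-1,1\}$ always.*

*Proof.* Let $q_i=a_i^++a_i^-\in[\frac13,\frac23]$ and $\tau=(q_1+q_2+q_3-1)/2$. Then $0\le\tau\le q_i$ for each $i$. Hence the intervals

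$$
I_i=\big[\tau-\min\{\tau,a_i^-\},\ \min\{\tau,a_i^+\}\big]
$$

are nonempty. Since $\sum_ia_i^\pm=2\tau+1-\sum_ia_i^\mp\ge2\tau$, their right endpoints sum to at least $\tau$, and their left endpoints sum to at most $2\tau$. We can therefore choose $t_i\in I_i$ with $\tau\le\sum_it_i\le2\tau$.

The vertices of $\{u\in[0,1]^3:1\le\sum_iu_i\le2\}$ are the six nonconstant binary vectors. So we can distribute mass $\tau$ over the nonconstant patterns in $\{-1,1\}^3$ in such a way that the patterns with $\eta_i=1$ receive mass $t_i$.

Next consider the patterns whose only nonzero entry is $\eta_i$. Give mass $a_i^+-t_i$ to the one with $\eta_i=1$, and mass $a_i^--(\tau-t_i)$ to the one with $\eta_i=-1$. These masses are nonnegative, and the total mass is $\tau+\sum_i(q_i-\tau)=1$. The marginals are as required, and every pattern used sums to $\pm1$. ∎

A *token of scale $\sigma$* is a triple $W=(w_1,w_2,w_3)$ of vectors in $\mathbb R^y$, each initially drawn from $\mathcal N(0,\sigma^2I)$. On an input $d\in\mathbb R^y$ with $\|d\|\le\sigma$, the token computes

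$$
a_i^\pm=\frac13\min\Big\{1,\ \exp\frac{\|w_i\|^2-\|w_i\pm d\|^2}{2\sigma^2}\Big\}. \tag{2}
$$

It draws $(\eta_1,\eta_2,\eta_3)$ from Lemma 1 using fresh randomness, replaces each $w_i$ by $w_i+\eta_id$, and returns the sign $s=\eta_1+\eta_2+\eta_3$. Thus $w_1+w_2+w_3$ changes by $sd$. Given $W$, the sign equals $\pm1$ with probability $(1\pm\beta(W,d))/2$, where

$$
\beta(W,d)=\sum_{i=1}^3(a_i^+-a_i^-).
$$

**Lemma 2.** *The token is well defined. After any fixed sequence of inputs, each $w_i$ has law $\mathcal N(0,\sigma^2I)$. Moreover, for each fixed $d$ with $\|d\|\le\sigma$,*

$$
\mathbb E\beta(W,d)=0,\qquad \mathbb E\beta(W,d)^2\le4\|d\|^2/\sigma^2 .
$$

*Proof.* The exponents in (2) are $-\kappa\mp t$, where $\kappa=\|d\|^2/(2\sigma^2)\le\frac12$ and $t=w_i^Td/\sigma^2$. If one of them is nonnegative, then $a_i^++a_i^-\ge\frac13$. Otherwise $a_i^++a_i^-=\frac23e^{-\kappa}\cosh t\ge\frac13$. So Lemma 1 applies.

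Given the whole past, $w_i$ moves to $w_i\pm d$ with probabilities that depend only on $w_i$. If $\varphi$ is the density of $\mathcal N(0,\sigma^2I)$, then

$$
\varphi(w)a^+(w)=\tfrac13\min\{\varphi(w),\varphi(w+d)\}=\varphi(w+d)a^-(w+d).
$$

The move is therefore reversible and preserves the law of $w_i$.

Finally, $a_i^+-a_i^-$ is an odd function of $w_i$, so it has mean zero. Its absolute value is at most $2|t|/3$, because $u\mapsto\min\{1,e^u\}$ is 1-Lipschitz. Its $L^2$ norm is thus at most $2\|d\|/(3\sigma)$. The triangle inequality in $L^2$ completes the proof. No independence among $w_1,w_2,w_3$ is needed. ∎

The last tool reduces a choice among many points to a sequence of signs.

**Lemma 3.** *Let $j\ge1$. A list of $2^j$ points with diameter at most $D$ and mean $\bar u$ can be split into two equal halves with means $\bar u+d$ and $\bar u-d$, where $\|d\|^2\le D^22^{-j-1}$.*

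*Proof.* Group the points into $2^{j-1}$ pairs. Order each pair $(u,u')$ in turn so that $u-u'$ has nonpositive inner product with the sum of the earlier differences. The total of the differences then has squared norm at most $2^{j-1}D^2$. Put the first member of each pair in the first half. Then $d$ is $2^{-j}$ times that total. ∎

## III. Distributed Algorithm

This section defines the rounding algorithm, bounds its error and its entropy, and derives the main inequalities.

### A. Algorithm Definition

The input consists of probability measures $\mu_1,\dots,\mu_K$ on $X$ with $\mathrm{KL}(\mu_k\|\nu)<\infty$, together with weights $\theta_k$ that are multiples of $2^{-J}$ for some $J\ge1$. No bound below depends on $K$ or $J$, so general weights will follow by approximation.

Each agent acts once and passes $J$ tokens to the next agent. The order is arbitrary, and we number the agents accordingly. Agent $\ell$ produces one *proposal* $x_\ell^k$ for each $k$ and adopts one of the proposals as its decision.

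**Algorithm 1**

**Initialize:** independent tokens $W_1,\dots,W_J$, where $W_j$ has scale $\sigma_j$ and $\sigma_j^2=12D^22^{-j/2}$.

**For** $\ell=1,\dots,m$, agent $\ell$ does the following.

1. Let $p_k$ be the density, with respect to $\nu_\ell$, of block $\ell$ under $\mu_k$ given that the earlier blocks are $x_1^k,\dots,x_{\ell-1}^k$. Set $\bar p=\sum_k\theta_kp_k$.
2. Draw $\bar x_\ell$ with density $\bar p$. For each $k$, set $x_\ell^k=\bar x_\ell$ with probability $\min\{1,p_k(\bar x_\ell)/\bar p(\bar x_\ell)\}$. Otherwise *redraw* $x_\ell^k$ with density proportional to $(p_k-\bar p)_+$.
3. Form a list of $2^J$ slots, of which $2^J\theta_k$ belong to $k$ and hold the point $A_\ell x_\ell^k$.
4. For $j=J,\dots,1$, split the current list as in Lemma 3, using a fixed deterministic rule. Give the resulting $d$ to token $W_j$, and keep the half indicated by the returned sign.
5. Set $x_\ell=x_\ell^k$, where $k$ owns the remaining slot. **Communicate** the tokens to the next agent.

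Step 4 is valid because $D^22^{-j-1}\le\sigma_j^2$.

Let $Y_\ell$ denote the whole outcome of step 2, and let $Y=(Y_1,\dots,Y_m)$. Given the past, $x_\ell^k$ has density $\min\{p_k,\bar p\}+(p_k-\bar p)_+=p_k$. Hence $x^k=(x_1^k,\dots,x_m^k)$ has law $\mu_k$.

Information in the algorithm flows in one direction. Steps 1 and 2 never read the tokens or the adopted decisions. The inputs of token $j$ depend only on the proposals and on the signs returned by tokens $j+1,\dots,J$. We will use this in the following form.

$(\ast)$ *Condition on $Y_1,\dots,Y_\ell$ and on the histories of tokens $j+1,\dots,J$ through agent $\ell$. Then the first $\ell$ inputs of token $j$ are fixed, and its own randomness has its original law. Hence Lemma 2 applies to it.*

### B. Error and Entropy Analysis

We first bound the error in the coupling constraints.

**Lemma 4** *(Constraint Error). Let Assumptions 1 and 2 hold, and let $e=Ax-\sum_k\theta_kAx^k$. Every convex $\phi:\mathbb R^y\to\mathbb R$ satisfies*

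$$
\mathbb E[\phi(e)\mid Y]\le\mathbb E\phi(33Dg).
$$

*Proof.* In step 4 the mean of the list starts at $\sum_k\theta_kA_\ell x_\ell^k$ and ends at $A_\ell x_\ell$. At level $j$ it changes by $sd$, which is also the change in the sum of the components of $W_j$. Summing over agents and levels gives

$$
e=\sum_{i=1}^3\Big(\sum_{j=1}^Jw_{j,i}^{\rm end}-\sum_{j=1}^Jw_{j,i}^{\rm start}\Big).
$$

Condition on $Y$ and fix $i$. By $(\ast)$, the vector $w_{j,i}^{\rm end}$ has law $\mathcal N(0,\sigma_j^2I)$ given all higher tokens. So $w_{1,i}^{\rm end},\dots,w_{J,i}^{\rm end}$ are independent Gaussian vectors. The same holds for the initial values.

Thus $e=G_1+\dots+G_6$, where each $G_n$ has conditional law $\mathcal N(0,\sigma^2I)$ and

$$
\sigma^2=\sum_j\sigma_j^2\le12(1+\sqrt2)D^2<29D^2.
$$

Convexity gives $\phi(e)\le\frac16\sum_n\phi(6G_n)$, so $\mathbb E[\phi(e)\mid Y]\le\mathbb E\phi(6\sigma g)$. We have $6\sigma<33D$, and adding an independent centered Gaussian cannot decrease the expectation of a convex function. ∎

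Next we show that the tokens have only a mild effect on each agent's choice. Fix $\ell$, and let $W=(W_1,\dots,W_J)$ be the tokens when they reach agent $\ell$. Write $\mathbb E_W$ for expectation over $W$ given $Y_1,\dots,Y_{\ell-1}$. Under this conditioning, $W$ and $Y_\ell$ are independent.

Given $W$ and $Y_\ell$, write the probability that slot $u$ survives step 4 as

$$
2^{-J}\big(1+B_u(W,Y_\ell)\big).
$$

These probabilities sum to one, so $\sum_uB_u=0$.

**Lemma 5** *(Selection Bias). Let Assumptions 1 and 2 hold. For every slot $u$ and every fixed value $Y^\circ$ of $Y_\ell$,*

$$
\mathbb E_WB_u(W,Y^\circ)=0,\qquad\mathbb E_WB_u(W,Y^\circ)^2\le\tfrac12 .
$$

*Proof.* The value $Y^\circ$ determines the inputs $d_j$ and the signs $s_j$ along the path that ends at slot $u$. Therefore

$$
1+B_u(W,Y^\circ)=\prod_{j=1}^J\big(1+s_j\beta(W_j,d_j)\big).
$$

By $(\ast)$, given the higher tokens, factor $j$ has mean one and second moment at most

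$$
1+4\|d_j\|^2/\sigma_j^2\le1+2^{-j/2}/6.
$$

Take conditional expectations in the order $j=1,\dots,J$. The product has mean one and second moment at most $\exp((1+\sqrt2)/6)<\frac32$. ∎

The next lemma is the central step. It shows that the entropy spent on balancing never exceeds the entropy gained by mixing.

**Lemma 6** *(No Entropy Loss). Let Assumptions 1 and 2 hold. The output of Algorithm 1 satisfies*

$$
\mathrm{KL}(\mathrm{law}(x)\|\nu)\le\sum_k\theta_k\mathrm{KL}(\mu_k\|\nu).
$$

*Proof.* Let $\mathcal F_{\ell-1}$ contain everything generated before agent $\ell$ acts, including $W$. Let $k(u)$ be the owner of slot $u$. Since $\sum_uB_u=0$, every Borel set $T\subseteq X_\ell$ satisfies

$$
\Pr(x_\ell\in T\mid\mathcal F_{\ell-1})=\int_T\bar p\,d\nu_\ell+2^{-J}\sum_u\mathbb E_{Y_\ell}\Big[B_u(W,Y_\ell)\big(1_T(x_\ell^{k(u)})-1_T(\bar x_\ell)\big)\Big].
$$

The term for $u$ vanishes unless proposal $k=k(u)$ was redrawn. Restricted to that event, $x_\ell^k$ has density $(p_k-\bar p)_+$ and $\bar x_\ell$ has density $(\bar p-p_k)_+$. Hence $x_\ell$ has conditional density

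$$
r(\xi)=\bar p(\xi)+2^{-J}\sum_u\big(p_{k(u)}(\xi)-\bar p(\xi)\big)\tilde B_u(W,\xi). \tag{3}
$$

Here $\tilde B_u(W,\xi)$ is an average of $B_u(W,Y_\ell)$ over $Y_\ell$. If $p_k(\xi)>\bar p(\xi)$, the average is conditional on a redraw with $x_\ell^k=\xi$. If $p_k(\xi)<\bar p(\xi)$, it is conditional on a redraw with $\bar x_\ell=\xi$. In the case of equality we set $\tilde B_u=0$.

These conditional laws of $Y_\ell$ do not depend on $W$. Lemma 5 and Jensen's inequality therefore give $\mathbb E_W\tilde B_u=0$ and $\mathbb E_W\tilde B_u^2\le\frac12$. Fix $\xi$ and omit it from the notation. By (3) and the triangle inequality in $L^2$,

$$
\mathbb E_Wr=\bar p,\qquad\mathbb E_W(r-\bar p)^2\le\frac12\Big(\sum_k\theta_k|p_k-\bar p|\Big)^2 .
$$

Suppose $\bar p>0$. Using $\log t\le t-1$ and then Proposition 1(c), we obtain

$$
\mathbb E_W[r\log r]\le\bar p\log\bar p+\frac{\mathbb E_W(r-\bar p)^2}{\bar p}\le\sum_k\theta_kp_k\log p_k .
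$$

If $\bar p=0$, the left and right sides are both zero.

Integrate over $\xi$, take expectations, and sum over $\ell$. By Proposition 1(b), the left side becomes an upper bound on $\mathrm{KL}(\mathrm{law}(x)\|\nu)$. The right side becomes exactly $\sum_k\theta_k\mathrm{KL}(\mu_k\|\nu)$, because $x^k$ has law $\mu_k$. ∎

We collect these properties in our first theorem.

**Theorem 1** *(Entropy-Preserving Rounding). Let Assumptions 1 and 2 hold. Algorithm 1 produces random points $x^k\sim\mu_k$ and $x\in X$ with the following properties.*

1. $\mathrm{KL}(\mathrm{law}(x)\|\nu)\le\sum_k\theta_k\mathrm{KL}(\mu_k\|\nu)$.
2. *For every convex $\phi:\mathbb R^y\to\mathbb R$,*
$$\mathbb E\Big[\phi\Big(Ax-\sum_k\theta_kAx^k\Big)\,\Big|\,x^1,\dots,x^K\Big]\le\mathbb E\phi(33Dg).$$
3. $\mathbb E[x\mid x^1,\dots,x^K]=\sum_k\theta_kx^k$.

*Proof.* The first two statements follow from Lemmas 6 and 4. By Lemma 5, each slot survives with probability $2^{-J}$ given $Y$, which gives the third. ∎

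### C. Prékopa–Leindler and Brunn–Minkowski Inequalities

For a convex function $U$ on $\mathbb R^y$, define

$$
U^\sharp(s)=\mathbb E\,U(s+33Dg).
$$

If $P$ were log-concave, the next theorem would hold with $U$ in place of $U^\sharp$, by the classical Prékopa–Leindler inequality. The passage from $U$ to $U^\sharp$ is the only correction that discreteness requires.

**Theorem 2** *(Prékopa–Leindler Inequality). Let Assumptions 1 and 2 hold, and let $\theta_k$ be any weights. Let $U:\mathbb R^y\to\mathbb R$ be convex with $U^\sharp$ finite. Let $U_k:\mathbb R^y\to(-\infty,\infty]$ be Borel and bounded below. Suppose that*

$$
U^\sharp\Big(\sum_k\theta_ks_k\Big)\le\sum_k\theta_kU_k(s_k)\quad\text{for all }s_1,\dots,s_K\in\mathbb R^y. \tag{4}
$$

*Then*

$$
\int e^{-U}dP\ge\prod_k\Big(\int e^{-U_k}dP\Big)^{\theta_k}.
$$

*Proof.* We may assume that each $Z_k=\int e^{-U_k}dP$ is positive. Let $\mu_k$ have density $e^{-U_k(Ax)}/Z_k$ with respect to $\nu$. This density is bounded, so $\mathrm{KL}(\mu_k\|\nu)<\infty$.

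Run Algorithm 1 with dyadic weights $\theta'$ close to $\theta$. By Proposition 1(a) and Theorem 1,

$$
-\log\int e^{-U}dP\le\mathrm{KL}(\mathrm{law}(x)\|\nu)+\mathbb EU(Ax)\le\sum_k\theta'_k\mathrm{KL}(\mu_k\|\nu)+\mathbb EU^\sharp\Big(\sum_k\theta'_kAx^k\Big).
$$

The function $U^\sharp$ is finite and convex, so it is uniformly continuous on the compact set $\mathrm{conv}(AX)$. By (4), the last expectation is therefore at most $\sum_k\theta_k\int U_k(Ax)\,d\mu_k+o(1)$ as $\theta'\to\theta$.

In the limit, the equality case of Proposition 1(a) turns the upper bound into $-\sum_k\theta_k\log Z_k$. ∎

Passing from functions to sets requires care. The rounding error is occasionally large, and a rare event can carry an amount of entropy that grows with $m$. We control that event using the concavity of the quantity being estimated.

**Theorem 3** *(Brunn–Minkowski Inequality). Let Assumptions 1 and 2 hold, and let $\epsilon\in(0,1)$. Let $|\cdot|$ be a norm on $\mathbb R^y$ with $|u|\le L\|u\|$ for all $u$, and set*

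$$
\Delta=99D\Big(\mathbb E|g|+2L\sqrt{\log(2/\epsilon)}\Big).
$$

*Let $E_1,\dots,E_K$ be nonempty Borel sets, and let $E$ be a convex set containing the Minkowski combination $\sum_k\theta_kE_k$. Then*

$$
P\{s:\mathrm{dist}_{|\cdot|}(s,E)\le\Delta\}\ge(1-\epsilon)\prod_kP(E_k)^{\theta_k}.
$$

*Proof.* We may assume that every $P(E_k)$ is positive. Put $R=\Delta/3$, $z=2\sqrt{\log(2/\epsilon)}\ge1$, and $q=\epsilon^2/4$. Since $R=33D(\mathbb E|g|+Lz)$, Proposition 1(d) gives

$$
\mathbb E\Big(\frac{33D|g|}{R}-1\Big)_+\le\frac1z\int_z^\infty e^{-t^2/2}dt\le e^{-z^2/2}=q. \tag{5}
$$

Let $h(s)=\mathrm{dist}_{|\cdot|}(s,E)/R$, which is convex, and let $\Phi(t)=P\{h\le t\}$. We must bound $\Phi(3)$ from below.

For $t\ge0$, let $\Gamma(t)$ be the supremum of $\sum_k\theta'_k\log P(E'_k)$ over all weights $\theta'$ and Borel sets $E_k'$ such that $h\le t$ on $\sum_k\theta_k'E_k'$. Then $\Gamma$ is nondecreasing, and

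$$
\log\Phi\le\Gamma\le0,\qquad\Gamma(0)\ge\sum_k\theta_k\log P(E_k).
$$

Two admissible families can be merged with rescaled weights. Since $h$ is convex, this shows that $\Gamma$ is concave. With $\kappa=\Gamma(1)-\Gamma(0)\ge0$, it follows that

$$
\Phi(t)\le e^{\Gamma(0)+\kappa t}\quad\text{for }t\ge1. \tag{6}
$$

Let $a=\log(4/\epsilon)$, $\gamma=3\kappa+a$, and $U=\gamma(h-2)_+$. By (5), $U^\sharp(s)\le\gamma q$ whenever $h(s)\le1$. For any family admissible for $\Gamma(1)$, apply Theorem 2 with $U_k=\gamma q$ on $E_k'$ and $U_k=\infty$ elsewhere. Taking the supremum over families gives

$$
\int e^{-U}dP\ge e^{\Gamma(1)-\gamma q}=e^{\Gamma(0)+\kappa(1-3q)-aq}\ge e^{\Gamma(0)}(1-aq). \tag{7}
$$

On the other hand, $e^{-U}=\int_0^\infty\gamma e^{-\gamma\tau}1\{h\le2+\tau\}\,d\tau$. Split this integral at $\tau=1$ and use (6) for $\tau>1$. We find

$$
\int e^{-U}dP\le\Phi(3)+e^{\Gamma(0)}\frac{\gamma}{\gamma-\kappa}e^{3\kappa-\gamma}\le\Phi(3)+\frac{3\epsilon}{8}e^{\Gamma(0)}. \tag{8}
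$$

Finally, $aq=\epsilon\cdot\frac\epsilon4\log\frac4\epsilon<\frac{3\epsilon}8$. Combining (7) and (8) gives $\Phi(3)\ge(1-\epsilon)e^{\Gamma(0)}$, which completes the proof. ∎

### D. Consequences for Mixed-Integer Programs

We now solve Problem 2. Let $\Lambda$ be the least concave majorant of $\log F$, namely

$$
\Lambda(b)=\sup\Big\{\sum_k\theta_k\log F(b_k):\sum_k\theta_kb_k=b\Big\}.
$$

**Corollary 1** *(Log-Concavity of the Solution Count). Let Assumptions 1 and 2 hold, let $\epsilon\in(0,1)$, and set*

$$
\rho=99D\Big(\sqrt{2\log(2y)}+2\sqrt{\log(2/\epsilon)}\Big).
$$

*(i) For all $b\in\mathbb R^y$,*

$$
F(b)\le e^{\Lambda(b)}\le\frac{F(b+\rho\mathbf 1)}{1-\epsilon}.
$$

*In particular, $\rho$ solves Problem 2 and (1) holds.*

*(ii) If $F(b-t\mathbf 1)>0$ for some $t>0$, there is a price vector $\lambda\ge0$ such that*

$$
F(b')\le\frac{F(b+\rho\mathbf 1)}{1-\epsilon}\,e^{\lambda^T(b'-b)}\quad\text{for all }b'\in\mathbb R^y.
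$$

*(iii) For $p\in(0,1]$, the sets $\mathcal B_p=\{b:F(b)\ge p\}$ satisfy*

$$
\mathrm{conv}(\mathcal B_p)+\rho\mathbf 1\subseteq\mathcal B_{(1-\epsilon)p}.
$$

*Proof.* Apply Theorem 3 to $E_k=\{s:s\le b_k\}$ and $E=\{s:s\le b\}$ with the maximum norm. Here $L=1$ and $\mathbb E|g|\le\sqrt{2\log(2y)}$. Taking the supremum over convex combinations gives (i).

In (ii), $b$ lies in the interior of the domain of the nondecreasing concave function $\Lambda$. Let $\lambda$ be a supergradient there and use (i) at both $b$ and $b'$.

For (iii), note that $\Lambda\ge\log p$ on $\mathrm{conv}(\mathcal B_p)$ and use (i). ∎

Part (ii) is a duality statement for counting: one price vector bounds the number of solutions at every other right-hand side.

Part (iii) is a discrete counterpart of Prékopa's theorem. Suppose that $Ax$ is the total demand of independent users and that capacities $b$ must cover it with probability $p$. Any solution of the convex-hull relaxation studied in [6] then meets this joint chance constraint at level $(1-\epsilon)p$ after adding the reserve $\rho$. No concavity assumption on the demand is needed.

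We next consider regularization without relaxing integrality. For $\alpha,\delta>0$ and a dual regularizer $\psi$, define

$$
V(b)=\min_\mu\Big\{\int\max_{\lambda\ge0}\big[c^Tx+\lambda^T(Ax-b)-\delta\psi(\lambda)\big]\,d\mu(x)+\alpha\,\mathrm{KL}(\mu\|\nu)\Big\},
$$

where $\mu$ ranges over probability measures on the mixed-integer set $X$.

**Corollary 2** *(Regularized Value Function). Let Assumptions 1 and 2 hold, and let $b=\sum_k\theta_kb_k$.*

*(i) If $\psi(\lambda)=\sum_{\zeta=1}^y(\lambda_\zeta\log\lambda_\zeta-\lambda_\zeta)$, then*

$$
V\Big(b+\frac{545D^2}{\delta}\mathbf 1\Big)\le\sum_k\theta_kV(b_k).
$$

*(ii) If $\psi(\lambda)=\|\lambda\|^2/2$, as in [4], then*

$$
V(b)\le\sum_k\theta_kV(b_k)+\frac{545\,yD^2}{\delta}.
$$

*Proof.* Absorb $e^{-c^Tx/\alpha}$ into the product measure $\nu$ and renormalize. By Proposition 1(a), $V(b)=-\alpha\log\int e^{-U_b}dP$ up to a constant independent of $b$. In the two cases, respectively,

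$$
U_b(s)=\frac\delta\alpha\sum_\zeta e^{(s_\zeta-b_\zeta)/\delta}\qquad\text{and}\qquad U_b(s)=\frac{\|(s-b)_+\|^2}{2\alpha\delta}.
$$

Both functions are jointly convex in $(s,b)$. Since $33^2/2<545$, the first satisfies $U^\sharp_{b+(545D^2/\delta)\mathbf 1}\le U_b$. The second has a $1/(\alpha\delta)$-Lipschitz gradient, so it satisfies $U_b^\sharp\le U_b+545yD^2/(\alpha\delta)$. Theorem 2 with $U_k=U_{b_k}$ gives both claims. ∎

The shift in part (i) is independent of $m$, $y$, and $\alpha$, and no factor $1-\epsilon$ is lost.

When every $\mu_k$ is a point mass, Algorithm 1 simply rounds the fractional point $z=\sum_k\theta_kx^k$. By Theorem 1, it preserves the expected cost and satisfies

$$
Ax\le Az+33D\sqrt{2\log(y/\epsilon)}\,\mathbf 1
$$

with probability at least $1-\epsilon$. Since $z$ need not be a vertex, this applies, after dyadic approximation, to the regularized saddle point of [4]. Bounds of this order for a single point are already known from discrepancy theory [12], [13].

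## IV. Examples

The following examples examine the size and the form of the corrections.

**Example 1 (The Euclidean enlargement is optimal).** Let $m=y$, $X_\ell=\{0,1\}$, $A=DI$, and let $\nu$ be uniform. Take $E_1=\{0\}$, $E_2=\{D\mathbf 1\}$, and $E=\{D\mathbf 1/2\}$, with equal weights. Every point in the support of $P$ is at distance $D\sqrt y/2$ from $E$, so any valid enlargement is at least this large. For fixed $\epsilon$, Theorem 3 gives $\Delta=O(D\sqrt y)$. Thus preserving the measure of the solutions costs only a constant factor more than finding one.

**Example 2 (The maximum-entropy bound is not enough).** The usual log-concave upper bound on $F$ is

$$
\inf_{\lambda\ge0}\int e^{\lambda^T(b-s)}dP(s).
$$

Let $y=1$ and let $P$ be binomial with parameters $m$ and $\frac12$. At $b=m/2$ this bound equals one. For fixed $\epsilon<\frac12$, the central limit theorem shows that $F(b+\rho)\ge1-\epsilon$ requires $\rho=\Omega(\sqrt m)$. So this bound cannot replace $e^\Lambda$ in Corollary 1.

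**Example 3 (Gaussian noise of fixed variance is not enough).** For the same $P$, let $f$ be the density obtained by adding independent $\mathcal N(0,v)$ noise, and suppose that $f$ is log-concave. A log-concave density on the line is unimodal and is bounded by the reciprocal of its standard deviation. Hence $\int|f'|\le4/\sqrt m$. The characteristic function of $f$ at $2\pi$ equals $e^{-2\pi^2v}$, so integration by parts gives

$$
e^{-2\pi^2v}\le\frac1{2\pi}\int|f'|\le\frac{2}{\pi\sqrt m}.
$$

Therefore $v\ge(\log m)/(4\pi^2)$. No Gaussian smoothing of size independent of $m$ makes $P$ exactly log-concave, even for one constraint.

## V. Conclusion

We proved Prékopa–Leindler and Brunn–Minkowski inequalities for constraint-coupled MILPs whose corrections do not depend on the number of agents. The near-convexity of these problems therefore extends from the existence of solutions to their number, their probability, and their regularized value.

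The Euclidean enlargement is optimal up to a constant for fixed $\epsilon$. We do not know whether the factor $\sqrt{\log(2y)}$ in Corollary 1 is necessary; removing it would give a counting version of the Komlós bound. Algorithm 1 also needs the conditional laws of its inputs, so it does not by itself evaluate $\Lambda$ in polynomial time. Finding such an algorithm with the same margin, and allowing agents to act on outdated tokens, are natural next steps.
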